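\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CM}{\mathcal M}
\newcommand{\CK}{\mathcal K}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Probc}{\operatorname{Prob}_c}

\begin{document}

\title[Classical domination and an exact LIL]{Classical domination of independent non-commutative sums and an exact law of iterated logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, among independent self-adjoint random variables with prescribed laws in a tracial von Neumann algebra, the commuting ones have the largest fluctuations. For every normalisation increasing to infinity, and without any moment assumption, the almost uniform upper limit of the normalised sums is at most the almost sure two-sided upper limit of their classical counterparts. We then consider centered, square integrable, self-adjoint sequences which are spreadable and whose past and future are independent. For these we prove the Hartman--Wintner law of iterated logarithm with equality, together with Strassen's functional form. The constant is determined by the tail of the central limit law. It can take any value between $0$ and the classical one, and it equals the classical one if and only if the variables commute.
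\end{abstract}

\maketitle

\section{Introduction}

The law of iterated logarithm (LIL) gives the exact size of the largest fluctuations of a random walk. Put
\[
L(s)=\max\{1,\ln\ln s\},\qquad r_n=\sqrt{2nL(n)},
\]
with $L(s)=1$ for $0\le s\le 1$. If $X_n$ is the sum of $n$ centered i.i.d.\ real random variables of variance $\sigma^2$, the theorem of Hartman and Wintner \cite{HW} says that $\limsup |X_n|/r_n=\sigma$ a.s. Strassen \cite{Str} described all the limiting shapes of the path. Many other normalisations have been studied since, notably by Klass \cite{Kla} and by Einmahl and Li \cite{EL} when the variance is infinite.

In non-commutative probability, random variables are operators affiliated with a von Neumann algebra $\CM$ carrying a faithful normal tracial state $\tau$, and almost sure statements become almost uniform (a.u.) ones. We write $\Lambda(z_n)$ for the a.u.\ upper limit of a sequence $(z_n)$. In the commutative case this is the essential supremum of $\limsup|z_n|$; all definitions are given in Section~\ref{sec:prelim}. Strong laws of large numbers in this setting go back to Batty \cite{Bat} and \L uczak \cite{Luc}. Upper bounds of LIL type were obtained by Konwerska \cite{Kon} for independent variables and by Zeng \cite{Zen} for martingales. Panja, Ricard and Saha reached the optimal constant in both cases. For independent variables their result reads as follows.

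\begin{thm}[{\cite[Theorem 4.4]{PRS}}]\label{thm:PRS}
Let $(y_k)$ be independent, identically distributed and centered, with $\norm{y_1}_2=\sigma<\infty$, and let $x_n=y_1+\dots+y_n$. Then $\Lambda(x_n/r_n)\le\sigma$.
\end{thm}

Weighted versions have since been proved in \cite{PS}. Each of these results adapts a particular classical proof, and each is only an inequality. Indeed, for free variables the upper limit in Theorem~\ref{thm:PRS} is $0$. It is suggested in \cite{PRS} that the commutative situation is, in some sense, the worst one. This raises three questions. Does the principle hold for every strong limit theorem? What is the true value of the upper limit? Can a non-commuting sequence be as bad as a commuting one?

Our first result answers the first question for independent self-adjoint variables.

\begin{thm}\label{thm:transfer}
Let $(y_k)$ be an independent sequence of self-adjoint elements of $\widetilde\CM$. Let $(Y_k)$ be independent real random variables such that $Y_k$ has the law of $y_k$. Put $x_n=\sum_{k\le n}y_k$ and $X_n=\sum_{k\le n}Y_k$. Then, for every non-decreasing sequence of positive numbers $a_n\to\infty$,
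\[
\Lambda\Big(\frac{x_n}{a_n}\Big)\le\limsup_{n\to\infty}\frac{|X_n|}{a_n}\qquad\text{a.s.}
\]
\end{thm}

Independence is meant in the weak sense of \cite{PRS}. The laws are arbitrary and may depend on $k$, and no regularity is required of $(a_n)$. Thus every classical bound on $\limsup|X_n|/a_n$ holds almost uniformly with the same constant. This covers the self-adjoint case of Theorem~\ref{thm:PRS}, the strong laws of large numbers, and the upper halves of the infinite variance laws of Klass and of Einmahl and Li. The theorem comes from a maximal inequality of the same generality (Theorem~\ref{thm:max}).

The other two questions need more structure, because independence and the law of $y_1$ do not determine the law of $x_n$. We call a sequence \emph{strongly i.i.d.}\ if its joint distribution is unchanged by passing to subsequences and its past is independent of its whole future (Definition~\ref{def:strong}). For commuting variables this is the usual i.i.d.\ condition. Identically distributed free sequences and unitarily invariant i.i.d.\ random matrices are other examples.

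\begin{thm}\label{thm:exact}
Let $(y_k)$ be a strongly i.i.d.\ sequence of centered self-adjoint variables with $0<\sigma=\norm{y_1}_2<\infty$, and let $x_n=\sum_{k\le n}y_k$. The laws of $x_n/\sqrt n$ converge to a probability measure $\mu$, and the limit
\begin{equation}\label{eq:kappa}
\kappa^2=\lim_{\lambda\to\infty}\frac{2}{\lambda^2}\ln\int_\R\exp(\lambda s)\,d\mu(s)
\end{equation}
exists. With $\kappa\ge0$ defined in this way,
\[
\Lambda\Big(\frac{x_n}{r_n}\Big)=\kappa\qquad\text{and}\qquad \kappa^2\le\sigma^2-\frac{\norm{y_1y_2-y_2y_1}_2^2}{33\,\sigma^2}.
\]
Moreover, $\kappa=\sigma$ if and only if the $y_k$ commute.
\end{thm}

So the constant in the LIL is governed by the tail of the central limit law rather than by its variance. Every value in $[0,\sigma]$ occurs, and the square of the commutator is the correct order in the estimate (Remark~\ref{rem:examples}). We obtain Theorem~\ref{thm:exact} from a functional law under the same hypotheses (Theorem~\ref{thm:strassen}): the cluster set of the rescaled paths is $\kappa$ times Strassen's ball. To our knowledge, neither an exact LIL for this class nor a Strassen theorem in the almost uniform sense was known.

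In place of the exponential inequalities of \cite{Zen,PRS}, we use an extension of the Golden--Thompson inequality to functions with convex second derivative. For matrices it was proved by Kumar and Meka \cite{KM}, and for free variables by Hein\"avaara \cite{Hei}. Passing from the functions $(s-u)_+^3$ to tail bounds is a classical device, see Pinelis \cite{Pin}. Norms of independent non-commutative sums were estimated, up to constant factors, in \cite{JSZ}. Theorem~\ref{thm:transfer} requires a comparison of tails at almost the same level instead.

Section~\ref{sec:prelim} contains the definitions and the trace inequality. Section~\ref{sec:upper} proves the maximal inequality and Theorem~\ref{thm:transfer}. Section~\ref{sec:exact} treats strongly i.i.d.\ sequences and ends with examples.

\section{Preliminaries}\label{sec:prelim}

We fix a von Neumann algebra $\CM\subseteq\mathcal B(\mathcal H)$ with a faithful normal tracial state $\tau$. The $*$-algebra of closed densely defined operators affiliated with $\CM$ is denoted by $\widetilde\CM$. We write $|z|^2=z^*z$, and $\norm z$ is the operator norm, possibly infinite. For self-adjoint $z$ we abbreviate $\tau(1_{(u,\infty)}(z))$ to $\tau(z>u)$.

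Two standard facts are used without further mention. Projections satisfy $\tau(1-\bigwedge_i e_i)\le\sum_i\tau(1-e_i)$. Given finitely many $z_i\in\widetilde\CM$, there are projections $e$ of trace arbitrarily close to $1$ such that all the $z_ie$ are bounded.

\begin{defn}
For a sequence $(z_n)$ in $\widetilde\CM$, let $\Lambda(z_n)$ be the least $K\in[0,\infty]$ with the following property: for all $\epsilon,\delta>0$ there is a projection $e\in\CM$ with $\tau(1-e)<\delta$ and $\limsup_n\norm{z_ne}\le K+\epsilon$. For $t>0$, the column tail probability is
\[
\Probc\Big(\sup_k\norm{z_k}>t\Big)=\inf\big\{\tau(1-e):\ e\in\CM\text{ a projection},\ \norm{z_ke}\le t\text{ for all }k\big\}.
\]
\end{defn}

Thus $\Lambda(z_n)\le K$ is the relation written $\limsup z_n\underset{a.u.}{\le}K$ in \cite{Zen,PRS}.

\begin{defn}
Two subalgebras are \emph{independent} if $\tau(ab)=\tau(a)\tau(b)$ for all $a$ in the first and $b$ in the second. A sequence $(y_k)$ in $\widetilde\CM$ is \emph{independent} if, for every $k$, the von Neumann algebra $\CM_k=\{y_1,\dots,y_k\}''$ is independent of $\{y_{k+1}\}''$.
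\end{defn}

We denote by $E_k$ the trace preserving conditional expectation onto $\CM_k$. For an independent self-adjoint sequence, $(Y_k)$ always stands for classical independent variables with the same individual laws. The partial sums are $x_n$ and $X_n$, with $x_0=X_0=0$.

\begin{defn}\label{def:strong}
A sequence $(y_k)$ of self-adjoint elements of $\widetilde\CM$ is \emph{strongly i.i.d.}\ if the following two conditions hold.
\begin{itemize}
\item[(a)] It is spreadable: for bounded Borel functions $g_i$, the value of $\tau(g_1(y_{k_1})\cdots g_r(y_{k_r}))$ does not change when a strictly increasing map is applied to the indices $k_1,\dots,k_r$.
\item[(b)] For every $n$, the algebras $\{y_k:k\le n\}''$ and $\{y_k:k>n\}''$ are independent.
\end{itemize}
\end{defn}

Exchangeable sequences satisfy (a). For the relation between (a) and (b) we refer to K\"ostler's de Finetti theorem \cite{Kos}, which will not be needed. We also recall the weak type maximal inequality.

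\begin{lem}[Cuculescu \cite{Cuc}]\label{lem:cuc}
Let $z\in\CM$ be positive and $u>0$. There is a projection $e\in\CM$ such that $\tau(1-e)\le\tau(z)/u$ and $eE_k(z)e\le u$ for all $k$.
\end{lem}

Let $a,b\in\widetilde\CM$ be self-adjoint. Left multiplication by $a$ and right multiplication by $b$ commute on $L_2(\CM)$. Their joint spectral measure at the vector $1$ is a probability measure $\pi_{a,b}$ on $\R^2$ with
\[
\pi_{a,b}(I\times J)=\tau(1_I(a)1_J(b)).
\]
Its marginals are the laws of $a$ and $b$, and it is their product when $a$ and $b$ are independent. If $a,b\in L_2(\CM)$, then
\begin{equation}\label{eq:coupling}
\iint(s-t)^2\,d\pi_{a,b}(s,t)=\norm{a-b}_2^2 .
\end{equation}

For matrices, the next inequality is \cite[Theorem 9]{KM}, and we claim no novelty for it. We need it in an arbitrary finite von Neumann algebra, so we give a short proof.

\begin{lem}\label{lem:GT}
Let $a,b\in\CM$ be self-adjoint, and let $h\in C^2(\R)$ be such that $h''$ is convex. Then
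\[
\tau(h(a+b))\le\iint h(s+t)\,d\pi_{a,b}(s,t).
\]
\end{lem}

\begin{proof}
On a compact interval, $h$ is the sum of a polynomial of degree at most $3$ and a positive mixture of the functions $(\,\cdot-u)_+^3$. For such polynomials the two sides agree, by the trace property. After translating $a$ and changing the sign of $b$, it remains to show that
\begin{equation}\label{eq:cube}
\tau\big((a-b)_+^3\big)\le\iint(s-t)_+^3\,d\pi_{a,b}(s,t).
\end{equation}
For $u\in\R$ put
\[
c_u=\min(a,u)-\min(b,u)=(u-b)_+-(u-a)_+,\qquad e_u=1_{(u,\infty)}(a),\qquad f_u=1_{(u,\infty)}(b).
\]
Then $c_u=0$ near $-\infty$ and $c_u=a-b$ near $+\infty$. The map $u\mapsto c_u$ is Lipschitz. Outside the countable set of eigenvalues of $a$ and $b$, it is differentiable in $L_2(\CM)$ with derivative $e_u-f_u$.

Integrating Taylor's formula against $\pi_{c,c'}$ and using \eqref{eq:coupling}, we get
\[
\tau\big((c')_+^3\big)=\tau(c_+^3)+3\tau\big(c_+^2(c'-c)\big)+O\big(\norm{c'-c}_2^2\big)
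\]
for self-adjoint $c,c'$ in a bounded subset of $\CM$. Hence $\Phi(u)=\tau((c_u)_+^3)$ is Lipschitz and, almost everywhere,
\[
\Phi'(u)=3\tau\big((c_u)_+^2(e_u-f_u)\big)\le3\tau\big(c_u^2e_u\big)=3\tau\big(e_u(u-b)_+^2\big).
\]
The last equality holds because $(u-a)_+e_u=0$. The right-hand side equals $\iint 3(u-t)_+^2\,1_{\{u<s\}}\,d\pi_{a,b}(s,t)$. Integration in $u$ gives \eqref{eq:cube}.
\end{proof}

\begin{prop}\label{prop:order}
Let $y_1,\dots,y_n\in\CM$ be self-adjoint and independent, and let $h$ be as in Lemma~\ref{lem:GT}. Then $\tau(h(x_n))\le\E h(X_n)$.
\end{prop}

\begin{proof}
Since $\pi_{x_{n-1},y_n}$ is a product measure, Lemma~\ref{lem:GT} gives $\tau(h(x_n))\le\tau(h_1(x_{n-1}))$, where $h_1(s)=\E h(s+Y_n)$. The function $h_1''$ is again convex, and we conclude by induction.
\end{proof}

Finally we record Hoeffding's inequalities \cite{Hoe}. If the $Y_k$ are centered and bounded by $K$, then
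\begin{equation}\label{eq:hoeffding}
\E\exp(\lambda Y_k)\le\exp\Big(\frac{\lambda^2K^2}2\Big),\qquad
\PP\Big(\max_{k\le n}|X_k|>u\Big)\le2\exp\Big(-\frac{u^2}{2nK^2}\Big).
\end{equation}

\section{Upper laws for independent r.v.}\label{sec:upper}

Theorem~\ref{thm:transfer} rests on the following inequality, in which the variables need not be integrable, centered or symmetric.

\begin{thm}\label{thm:max}
There is an absolute constant $C$ such that, for all independent self-adjoint $y_1,\dots,y_n\in\widetilde\CM$, all $t>0$ and all $0<\epsilon\le1$,
\[
\Probc\Big(\sup_{k\le n}\norm{x_k}>(1+\epsilon)t\Big)\le\frac{C}{\epsilon^4}\,\PP\Big(\max_{k\le n}|X_k|>t\Big).
\]
\end{thm}

Some loss in the level is unavoidable. If $y_1,y_2$ are free projections of trace $\delta<1/2$, then $\tau(x_2>1)=\delta$, whereas $\PP(\max_k|X_k|>1)=\delta^2$.

\begin{proof}
By homogeneity we take $t=1$. Put $X^*=\max_{k\le n}|X_k|$ and $\delta=\PP(X^*>1)$. We may assume that $\delta\le1/2$.

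\emph{Truncation.} On $\{X^*\le1\}$ we have $|Y_k|\le2$ for all $k$. By independence,
\[
\sum_k\PP(|Y_k|>2)\le-\ln(1-\delta)\le2\delta .
\]
So $e_0=\bigwedge_k1_{[-2,2]}(y_k)$ satisfies $\tau(1-e_0)\le2\delta$. Replacing each $y_k$ by $y_k1_{[-2,2]}(y_k)$ preserves independence and does not change $x_ke_0$. It does not increase $\PP(X^*>1)$ either. We may therefore assume that $\norm{y_k}\le2$ and $\PP(X^*>1)\le\delta$.

\emph{The classical overshoot.} We use the argument of Hoffmann-J{\o}rgensen \cite{HJ}. Let $u\geq 0$, and let $T$ be the first index with $|X_T|>u$, so that $|X_T|\le u+2$. If $X^*>u+4$, then $\max_{l>T}|X_l-X_T|>2$. For fixed $k$, the event $\{\max_{l>k}|X_l-X_k|>2\}$ is independent of $\{T=k\}$ and contained in $\{X^*>1\}$. Hence $\PP(X^*>u+4)\le\delta\,\PP(X^*>u)$, and $\PP(X^*>1+4j)\le\delta^{j+1}$ for all $j\ge0$. It follows that
\[
\E X^*\le5\qquad\text{and}\qquad\E(X^*-1)_+^3\le C_0\delta,
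\]
with $C_0$ absolute. The function $h(s)=(|s|-1)_+^3$ has a convex second derivative. By Proposition~\ref{prop:order},
\begin{equation}\label{eq:hbound}
\tau(h(x_l))\le C_0\delta\qquad(1\le l\le n).
\end{equation}

\emph{The projection.} Let $\eta=\epsilon/3$. The means $\tau(x_k)=\E X_k$ lie in $[-5,5]$. So we can partition $\{1,\dots,n\}$ into at most $11/\eta$ classes, in each of which the means differ by at most $\eta$. Fix a class $J$ and put $l=\max J$. For $k\in J$, independence gives
\[
x_k=E_k(x_l)+\tau(x_k)-\tau(x_l).
\]
For every real $s$ we have $s^2\le(1+\eta)^2+3\eta^{-2}h(s)$. Together with Kadison's inequality, this yields
\[
E_k(x_l)^2\le E_k(x_l^2)\le(1+\eta)^2+3\eta^{-2}E_k(h(x_l)).
\]
Apply Lemma~\ref{lem:cuc} with $z=h(x_l)$ and $u=2\eta^3/3$. By \eqref{eq:hbound} we obtain a projection $e_J$ such that $\tau(1-e_J)\le\frac32C_0\eta^{-3}\delta$ and
\[
\norm{E_k(x_l)e_J}^2\le(1+\eta)^2+2\eta\le(1+2\eta)^2 .
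\]
Thus $\norm{x_ke_J}\le1+3\eta=1+\epsilon$ for $k\in J$. The projection $e_0\wedge\bigwedge_Je_J$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By the zero-one law, $\limsup|X_n|/a_n$ is a.s.\ equal to a constant $K$, which we may assume finite. Fix $K'>K$, $\theta\in(1,2]$ and an integer $d\ge1$. For $j\in\mathbb Z$, let $n_j$ be the number of indices $n$ with $a_n\le\theta^j$. Almost surely, $\max_{n\le n_j}|X_n|\le K'\theta^j$ for all large $j$. Put $t_j=K'(1+\theta^{-d})\theta^j$. Then, almost surely, only finitely many of the events
\[
G_j=\Big\{\max_{n_{j-d}\le n\le n_j}|X_n-X_{n_{j-d}}|>t_j\Big\},\qquad j\ge1,
\]
occur. These events are independent when $j$ runs through a residue class modulo $d$. The second Borel--Cantelli lemma therefore gives $\sum_j\PP(G_j)<\infty$.

Apply Theorem~\ref{thm:max}, with $\epsilon=\theta-1$, to the variables $y_k$ with $n_{j-d}<k\le n_j$. We obtain projections $e_j$ such that $\sum_j\tau(1-e_j)<\infty$ and
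\[
\norm{(x_n-x_{n_{j-d}})e_j}\le\theta t_j\qquad(n_{j-d}\le n\le n_j).
\]
Let $\delta>0$. Choose $j_0$, and then a projection $e'$ making $x_ne'$ bounded for all $n\le n_{j_0}$, in such a way that $e=e'\wedge\bigwedge_{j>j_0}e_j$ satisfies $\tau(1-e)<\delta$. For $j>j_0$ and $n_{j-1}<n\le n_j$, we telescope along $n,n_{j-d},n_{j-2d},\dots$ and find
\[
\norm{x_ne}\le\frac{\theta t_j}{1-\theta^{-d}}+\max_{m\le n_{j_0}}\norm{x_me'} .
\]
Since $a_n>\theta^{j-1}$, this shows that
\[
\Lambda(x_n/a_n)\le\theta^2K'\,\frac{1+\theta^{-d}}{1-\theta^{-d}} .
\]
Let $d\to\infty$, then $\theta\to1$ and $K'\to K$.
\end{proof}

Here is one application, in which the variance is infinite whenever $p>1$ and $\lambda>0$.

\begin{cor}
Let $p\ge1$, and let $(y_k)$ be independent, identically distributed, centered and self-adjoint. Assume that
\[
\tau\Big(\frac{y_1^2}{L(|y_1|)^p}\Big)<\infty\qquad\text{and}\qquad\limsup_{s\to\infty}L(s)^{1-p}\,\tau\big(y_1^21_{[-s,s]}(y_1)\big)=\lambda^2<\infty,
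\]
where $\lambda\ge0$. Then $\Lambda\big(x_n/\sqrt{2nL(n)^p}\big)\le\lambda$.
\end{cor}

\begin{proof}
By \cite[Corollary 1]{EL}, the hypotheses imply that $\limsup|X_n|/\sqrt{2nL(n)^p}=\lambda$ a.s. Apply Theorem~\ref{thm:transfer}.
\end{proof}

\begin{rem}
Self-adjointness can be replaced by symmetry. Let $(y_k)$ be independent, and suppose that $y_k$ and $-y_k$ have the same $*$-distribution. As in \cite{PRS}, consider $\tilde y_k=\left(\begin{smallmatrix}0&y_k\\y_k^*&0\end{smallmatrix}\right)$. For bounded Borel $g$, the diagonal entries of $g(\tilde y_k)$ have equal traces and the other two entries have trace $0$. So $(\tilde y_k)$ is independent, and the law of $\tilde y_k$ is that of $|y_k|$ multiplied by an independent random sign. If $\tilde e\in M_2(\CM)$ is a projection, then $\tilde e\wedge\operatorname{diag}(0,1)=\operatorname{diag}(0,e)$ for a projection $e\in\CM$. The trace of $1-e$ is at most twice the normalised trace of $1-\tilde e$, and $\norm{x_ne}\le\norm{\tilde x_n\tilde e}$. Hence Theorem~\ref{thm:transfer} holds for $(y_k)$, with $Y_k$ distributed as $\tilde y_k$.
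\end{rem}

\section{Exact LIL for strongly i.i.d.\ r.v.}\label{sec:exact}

From now on, $(y_k)$ is strongly i.i.d.\ and centered, with $\sigma=\norm{y_1}_2<\infty$. For any real Borel function $g$, the sequence $(g(y_k))$ is again strongly i.i.d. We shall use the bounded approximations
\[
y_k^{(j)}=y_k1_{[-j,j]}(y_k)-\tau\big(y_k1_{[-j,j]}(y_k)\big),
\]
which satisfy $\|y_1^{(j)}\|_2\le\sigma$ and $\|y_1-y_1^{(j)}\|_2\to0$.

We begin with a quantitative form of the moment computation behind the central limit theorem of Speicher and von Waldenfels \cite{SvW}. When $y_1$ is bounded, put $m_r=0$ for odd $r$, and
\[
m_{2l}=\frac1{l!}\sum_\rho\tau\big(y_{\rho(1)}\cdots y_{\rho(2l)}\big),
\]
where $\rho$ runs over the two-to-one maps from $\{1,\dots,2l\}$ onto $\{1,\dots,l\}$.

\begin{lem}\label{lem:moments}
Assume that $\norm{y_1}\le K$. Let $z=\sum_kv_ky_k$ be a finite sum with real coefficients and $\sum_kv_k^2=1$. Then, for $r\ge1$ and $\lambda\in\R$,
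\[
|\tau(z^r)-m_r|\le(Kr)^r\max_k|v_k|\qquad\text{and}\qquad\tau(\exp\lambda z)\le\exp(\lambda^2K^2/2).
\]
\end{lem}

\begin{proof}
The second estimate follows from Proposition~\ref{prop:order} and \eqref{eq:hoeffding}. For the first, put $\beta=\max|v_k|\le1$. By spreadability,
\[
\tau(z^r)=\sum_{l}\sum_\rho\tau\big(y_{\rho(1)}\cdots y_{\rho(r)}\big)\sum_{k_1<\dots<k_l}\ \prod_{i=1}^lv_{k_i}^{\#\rho^{-1}(i)},
\]
where $\rho$ runs over the surjections from $\{1,\dots,r\}$ onto $\{1,\dots,l\}$. There are at most $r^r$ such maps in all, and each trace has modulus at most $K^r$.

Suppose that $\rho$ takes some value exactly once. After spreading out the other indices, the corresponding factor may be replaced by an average of $N$ distinct $y_k$ without changing the trace. This average has $L_2$-norm $\sigma/\sqrt N$, and $N$ is arbitrary, so the trace vanishes.

If every value is taken at least twice and one is taken at least three times, the inner sum has modulus at most $\beta$. If $\rho$ is two-to-one, then $l!$ times the inner sum is the probability that $l$ independent samples from the distribution $(v_k^2)$ are distinct. It lies between $1-\binom l2\beta^2$ and $1$, so the inner sum is within $\beta$ of $1/l!$.
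\end{proof}

\begin{prop}\label{prop:kappa}
The laws of $x_n/\sqrt n$ converge weakly to a symmetric probability measure $\mu$. Its Laplace transform $\psi(\lambda)=\int\exp(\lambda s)\,d\mu(s)$ has the following properties.
\begin{enumerate}
\item For all $\lambda\in\R$, $\ 1\le\psi(\lambda)\le\exp(\lambda^2\sigma^2/2)-\frac{\lambda^4}{48}\norm{y_1y_2-y_2y_1}_2^2$.
\item The limit \eqref{eq:kappa} exists, and $\kappa^2=\inf_{\lambda>0}2\lambda^{-2}\ln\psi(\lambda)$.
\item If $\kappa_j$ is the constant associated with $(y_k^{(j)})_k$, then $|\kappa-\kappa_j|\le\|y_1-y_1^{(j)}\|_2$.
\end{enumerate}
\end{prop}

\begin{proof}
Assume first that $y_1$ is bounded. By Lemma~\ref{lem:moments}, the laws of $x_n/\sqrt n$ converge to a symmetric measure $\mu$ with moments $m_r$. The integrals of continuous functions of at most exponential growth converge as well. The lower bound in (1) is Jensen's inequality. By independence,
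\[
m_4=2\sigma^4+\tau(y_1y_2y_1y_2)=3\sigma^4-\tfrac12\norm{y_1y_2-y_2y_1}_2^2 .
\]
The function $h(s)=\cosh(\lambda s)-\lambda^4s^4/24$ has a non-negative fourth derivative. Proposition~\ref{prop:order} and the classical central limit theorem give
\[
\psi(\lambda)-\frac{\lambda^4m_4}{24}\le\exp\Big(\frac{\lambda^2\sigma^2}2\Big)-\frac{3\lambda^4\sigma^4}{24},
\]
which proves (1).

By Definition~\ref{def:strong}, $x_{n+m}-x_n$ is independent of $x_n$ and has the law of $x_m$. So Lemma~\ref{lem:GT} gives $\tau(\exp\lambda x_{n+m})\le\tau(\exp\lambda x_n)\,\tau(\exp\lambda x_m)$. Take $n=\lfloor sN\rfloor$, $m=\lfloor tN\rfloor$ and $\lambda=N^{-1/2}$, and let $N\to\infty$. We obtain
\begin{equation}\label{eq:subadd}
\psi(\sqrt{s+t})\le\psi(\sqrt s)\,\psi(\sqrt t)\qquad(s,t>0).
\end{equation}
Fekete's lemma for the continuous function $t\mapsto\ln\psi(\sqrt t)$ yields (2).

Now let $y_1\in L_2(\CM)$, and mark with $j$ the objects associated with $(y_k^{(j)})_k$. By orthogonality, $\|x_n-x_n^{(j)}\|_2/\sqrt n=\|y_1-y_1^{(j)}\|_2$ for all $n$. In view of \eqref{eq:coupling}, the laws of $x_n^{(j)}/\sqrt n$ converge to those of $x_n/\sqrt n$ in the quadratic Wasserstein distance, uniformly in $n$. Hence the latter laws converge to $\mu=\lim_j\mu_j$. Since $\psi_j(\lambda)\le\exp(\lambda^2\sigma^2/2)$, we have $\psi_j\to\psi$ pointwise. The identity $\norm{ab}_2=\norm a_2\norm b_2$ for independent $a,b$ shows that $y_1^{(j)}y_2^{(j)}\to y_1y_2$ in $L_2(\CM)$, and likewise in the opposite order. So (1) and \eqref{eq:subadd} pass to the limit, and (2) follows as before.

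For (3), Lemma~\ref{lem:GT} and H\"older's inequality for $\pi_{a,b}$ give
\[
\tau(\exp(a+b))\le\tau\Big(\exp\frac a{1-s}\Big)^{1-s}\tau\Big(\exp\frac bs\Big)^s\qquad(0<s<1).
\]
Take $a=\lambda x_n^{(j)}/\sqrt n$ and $b=\lambda(x_n^{(i)}-x_n^{(j)})/\sqrt n$, and let $n\to\infty$. Using (1) for the sequence $(y_k^{(i)}-y_k^{(j)})_k$, we get
\[
\ln\psi_i(\lambda)\le(1-s)\ln\psi_j\Big(\frac\lambda{1-s}\Big)+\frac{\lambda^2}{2s}\big\|y_1^{(i)}-y_1^{(j)}\big\|_2^2 .
\]
Let one of the indices $i,j$ tend to infinity. Then divide by $\lambda^2/2$, let $\lambda\to\infty$ and optimise in $s$. The two choices of index give the two inequalities in (3).
\end{proof}

For bounded variables, the central limit law describes the tails up to the scale of the LIL.

\begin{lem}\label{lem:moderate}
Assume that $y_1$ is bounded. Let $z_n=\sum_kv_{n,k}y_k$ be finite sums with real coefficients, such that $\sum_kv_{n,k}^2=1$ and $\max_k|v_{n,k}|=O(n^{-1/2})$.
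\begin{enumerate}
\item For $b>\kappa$ and $B>0$, there is a constant $C$ such that, for all large $n$,
\[
\tau(|z_n|>u)\le C\exp(-u^2/2b^2)\qquad\big(0\le u\le B\sqrt{L(n)}\big).
\]
\item If $\kappa>0$ and $c>0$, then $\tau\big(z_n>c\sqrt{2L(n)}\big)=(\ln n)^{-c^2/\kappa^2+o(1)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\norm{y_1}\le K$. We claim that, for every $B'>0$,
\begin{equation}\label{eq:laplace}
\sup_{|\lambda|\le B'\sqrt{L(n)}}\big|\tau(\exp\lambda z_n)-\psi(\lambda)\big|\longrightarrow0 .
\end{equation}
Expand both functions in powers of $\lambda$, and put $R=\lfloor\sqrt{\ln n}\rfloor$. By Lemma~\ref{lem:moments} and $r^r\le3^rr!$, the terms of degree at most $R$ contribute at most
\[
O(n^{-1/2})\,R\,(1+3K|\lambda|)^R=n^{-1/2+o(1)}
\]
to the difference. The remaining terms of $\tau(\exp\lambda z_n)$ are bounded by
\[
2^{-R}\,\tau(\exp2|\lambda z_n|)\le2^{1-R}\exp(2\lambda^2K^2)\le2^{-R}(\ln n)^{O(1)},
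\]
which tends to $0$. The same bound holds for $\psi$, by Proposition~\ref{prop:kappa}(1). This proves \eqref{eq:laplace}.

If $b>\kappa$, then $\psi(\lambda)\exp(-b^2\lambda^2/2)$ is bounded on $\R$. So (1) follows from \eqref{eq:laplace} and Markov's inequality with $\lambda=\pm u/b^2$. Since $\psi\ge1$, \eqref{eq:laplace} also gives
\[
\frac1{L(n)}\ln\tau\big(\exp(s\sqrt{L(n)}\,z_n)\big)\longrightarrow\frac{\kappa^2s^2}2\qquad(s\in\R).
\]
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, the laws of $z_n/\sqrt{L(n)}$ then satisfy the large deviation principle with speed $L(n)$ and rate function $u^2/2\kappa^2$. This implies (2).
\end{proof}

We turn to the functional law. Put
\[
\xi_n(t)=x_{\lfloor nt\rfloor}/r_n\qquad(0\le t\le1).
\]
Strassen's ball $\CK$ is the set of absolutely continuous $f:[0,1]\to\R$ with $f(0)=0$ and $\int_0^1f'^2\le1$. Let $\CK(\CM)$ be the set of continuous piecewise linear $g:[0,1]\to\CM$ with $g(0)=0$ and $\int_0^1|g'(t)|^2\,dt\le1$ in the operator order. This set is stable under right multiplication by projections. For any piecewise linear $g$ and any real $w$ with $\int_0^1w^2\le1$, the Cauchy--Schwarz inequality in $\mathcal H$ gives
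\begin{equation}\label{eq:CS}
\Big\|\int_0^1w(t)g'(t)\,dt\Big\|^2\le\Big\|\int_0^1|g'(t)|^2\,dt\Big\| .
\end{equation}
In particular $\norm{g(t)}\le1$ for $g\in\CK(\CM)$.

\begin{thm}\label{thm:strassen}
Let $(y_k)$ be a strongly i.i.d.\ sequence of centered self-adjoint elements of $L_2(\CM)$, and let $\kappa$ be given by \eqref{eq:kappa}.
\begin{itemize}
\item[(i)] For all $\epsilon,\delta>0$ there is a projection $e$ with $\tau(1-e)<\delta$ such that, for every large $n$, some $g_n\in\kappa\CK(\CM)$ satisfies
\[
\sup_{0\le t\le1}\norm{\xi_n(t)e-g_n(t)}\le\epsilon .
\]
\item[(ii)] A continuous function $f:[0,1]\to\R$ belongs to $\kappa\CK$ if and only if it has the following property. For every $\epsilon>0$ there is $\delta>0$ such that, for every projection $e$ with $\tau(1-e)<\delta$, there are infinitely many $n$ for which some non-zero projection $q\le e$ satisfies
\[
\sup_{0\le t\le1}\norm{(\xi_n(t)-f(t))q}\le\epsilon .
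\]
\end{itemize}
\end{thm}

When $\CM$ is commutative, (i) and (ii) are the two halves of Strassen's theorem. Deriving the cluster points from an energy bound and one linear functional is a classical idea, see \cite{Fin}. Here the projection $e$ need not commute with the spectral projections of that functional, and an averaging argument deals with this.

\begin{proof}
In Steps 1 and 2 we assume that $\norm{y_1}\le K$, with $K>0$.

\emph{Step 1: proof of (i).} Put $c=\kappa+\epsilon/2$ and choose $\kappa<b<b'<c$. Choose also an integer $D\ge2$ with $8K/\sqrt D\le\epsilon/2$. For $j\ge1$ let $m=2^j$ and $L_j=L(m)$, so that $\sum_j\exp(-\alpha L_j)<\infty$ whenever $\alpha>1$. For $1\le i\le D$ put
\[
\Delta_{j,i}=x_{im}-x_{(i-1)m},\qquad T_{j,i}=\min\big(\Delta_{j,i}^2/m,\ 2c^2L_j\big).
\]
For fixed $j$, the $\Delta_{j,i}$ are independent and have the law of $x_m$. By Lemma~\ref{lem:moderate}(1), for large $j$,
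\[
\tau\big(\Delta_{j,i}^2/m>2c^2L_j\big)\le C\exp(-c^2L_j/b^2).
\]
Integrating the tail bound of that lemma also gives $\tau(\exp(T_{j,i}/2b'^2))\le C_1$, with $C_1$ independent of $j$. Hence, by Proposition~\ref{prop:order} and Markov's inequality,
\[
\tau\Big(\sum_{i=1}^DT_{j,i}>2c^2L_j\Big)\le C_1^D\exp(-c^2L_j/b'^2).
\]
Finally, Theorem~\ref{thm:max} (with loss factor $2$) and \eqref{eq:hoeffding} give
\[
\Probc\Big(\sup_{k\le m}\norm{x_{(i-1)m+k}-x_{(i-1)m}}>4K\sqrt{mL_j}\Big)\le C_2\exp(-2L_j).
\]
All three bounds are summable in $j$. Taking the infimum of the corresponding projections over $i\le D$ and all large $j$, we obtain $e$ with $\tau(1-e)<\delta$ such that, for these $j$,
\begin{equation}\label{eq:energy}
\sum_{i=1}^D|\Delta_{j,i}e|^2\le2c^2mL_j,\qquad
\max_{i\le D,\ k\le m}\norm{(x_{(i-1)m+k}-x_{(i-1)m})e}\le4K\sqrt{mL_j}.
\end{equation}
For the first inequality we used that $e\le1_{[0,2c^2L_j]}(\Delta_{j,i}^2/m)$, so that $|\Delta_{j,i}e|^2=m\,eT_{j,i}e$.

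Let $n$ be large and choose $j$ with $D2^{j-1}<n\le D2^j$. Then $m<2n/D$ and $L_j\le L(n)$. Let $G$ be the piecewise linear function on $[0,Dm]$ with nodes $G(im)=x_{im}e$, and put $g(t)=G(nt)/r_n$. By \eqref{eq:energy},
\[
\int_0^1|g'|^2\le\frac n{r_n^2}\sum_{i=1}^D\frac{|\Delta_{j,i}e|^2}m\le c^2,\qquad
\norm{\xi_n(t)e-g(t)}\le\frac{8K\sqrt{mL_j}}{r_n}\le\frac{8K}{\sqrt D}\le\frac\epsilon2 .
\]
So $g_n=(\kappa/c)g$ belongs to $\kappa\CK(\CM)$. It differs from $g$ by at most $c-\kappa=\epsilon/2$, which proves (i).

\emph{Step 2: every $f\in\kappa\CK$ has the property in (ii).} If $\kappa=0$, take $\delta=1/2$ and $q=e\wedge e_0$, where $e_0$ is given by (i) with $\tau(1-e_0)<1/2$. Assume now that $\kappa>0$.

The property is stable under uniform limits. So we may assume that, for some $d\ge2$, we have $f'=\kappa w$, where $w$ takes a constant value $w_i$ on each interval $(\frac{i-1}d,\frac id)$ and
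\[
w_1=0,\qquad\int_0^1w^2=\frac1d\sum_{i=1}^dw_i^2=1 .
\]
Indeed, such functions are dense in $\kappa\CK$. One interpolates linearly on a fine grid, sets the first slope equal to $0$, and adds a much finer zigzag on the other intervals to bring the energy up to $\kappa^2$.

Fix $0<\eta<\min(\kappa,1/2)$, put $\delta=\eta^2/2$, and let $\tau(1-e)<\delta$. Let $e_0$ be given by (i) with accuracy $\eta$ and $\tau(1-e_0)<\delta$. Then $p=e\wedge e_0$ satisfies $\tau(1-p)<\eta^2$. For large $n$ there is $g_n\in\kappa\CK(\CM)$ with
\begin{equation}\label{eq:approx}
g_n=g_np,\qquad\sup_t\norm{\xi_n(t)p-g_n(t)}\le\eta .
\end{equation}
For $j\geq1$ and $n=d^j$ put
\[
\zeta_j=\sum_{i=1}^dw_i\Big(\xi_n\big(\tfrac id\big)-\xi_n\big(\tfrac{i-1}d\big)\Big),\qquad q_j=1_{(\kappa-\eta,\infty)}(\zeta_j).
\]
Lemma~\ref{lem:moderate}(2) applies to $\sqrt{2L(n)}\,\zeta_j$ and gives $\tau(q_j)=j^{-(\kappa-\eta)^2/\kappa^2+o(1)}$. Hence $\sum_j\tau(q_j)=\infty$.

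Since $w_1=0$, the projection $q_j$ involves only the $y_k$ with $d^{j-1}<k\le d^j$. By Definition~\ref{def:strong}(b), $\tau(q_iq_j)=\tau(q_i)\tau(q_j)$ for $i\ne j$. Therefore $Q_J=\sum_{j\le J}q_j$ satisfies
\[
\norm{Q_J/\tau(Q_J)-1}_2^2\le1/\tau(Q_J)\longrightarrow0 .
\]
In particular $\tau(Q_J(1-p))/\tau(Q_J)\to\tau(1-p)<\eta^2$. As the series diverges, there are infinitely many $j$ with
\begin{equation}\label{eq:good}
\tau(q_j(1-p))<\eta^2\tau(q_j).
\end{equation}

Fix a large $j$ of this kind, and write $n=d^j$ and $g=g_n$. Consider the normal state $\varphi(a)=\tau(q_jpap)/\tau(q_jp)$. By \eqref{eq:approx} and \eqref{eq:CS},
\begin{equation}\label{eq:zeta}
\Big\|\zeta_jp-\int_0^1wg'\Big\|\le2d\eta,\qquad\text{and hence}\qquad\norm{\zeta_jp}\le\kappa+2d\eta .
\end{equation}
Since $q_j\zeta_j\ge(\kappa-\eta)q_j$, we have
\begin{align*}
\tau(q_jp\zeta_jp)&=\tau(q_j\zeta_jp)-\tau\big(q_j(1-p)\,\zeta_jp\,q_j\big)\\
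&\ge(\kappa-\eta)\,\tau(q_jp)-\norm{q_j(1-p)}_2\norm{\zeta_jp}\norm{q_j}_2 .
\end{align*}
By \eqref{eq:good}, $\norm{q_j(1-p)}_2\norm{q_j}_2\le\eta\,\tau(q_j)\le2\eta\,\tau(q_jp)$. Together with \eqref{eq:zeta}, this gives
\[
\operatorname{Re}\varphi\Big(\int_0^1wg'\Big)\ge\kappa-A\eta,
\]
where $A$ depends only on $d$ and $\kappa$. The positive element $S=\int_0^1|g'(t)-f'(t)p|^2\,dt$ of $p\CM p$ therefore satisfies
\[
\varphi(S)\le2\kappa^2-2\kappa\operatorname{Re}\varphi\Big(\int_0^1wg'\Big)\le2A\kappa\eta .
\]
As $\varphi(p)=1$, the spectral projection $q$ of $S$ in $p\CM p$ for the interval $[0,2A\kappa\eta]$ is non-zero. Moreover $q\le p\le e$. By \eqref{eq:CS} applied to $(g-f)q$, and by \eqref{eq:approx},
\[
\sup_t\norm{(\xi_n(t)-f(t))q}\le\eta+\sqrt{2A\kappa\eta}.
\]
This is at most $\epsilon$ if $\eta$ was chosen small enough in terms of $\epsilon$, $d$ and $\kappa$.

\emph{Step 3: square integrable variables.} Given $\epsilon>0$, choose $j$ with $\|y_1-y_1^{(j)}\|_2<\epsilon$. By Proposition~\ref{prop:kappa}(3), $|\kappa-\kappa_j|<\epsilon$. Theorem~\ref{thm:transfer} and the Hartman--Wintner theorem give $\Lambda((x_n-x_n^{(j)})/r_n)<\epsilon$. The sequence $(r_n)$ increases to infinity, and finitely many initial sums can be made bounded. So there are projections $e_1$, of trace arbitrarily close to $1$, with
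\[
\sup_t\big\|(\xi_n(t)-\xi_n^{(j)}(t))e_1\big\|\le\epsilon\qquad\text{for all large }n .
\]
Each element of $\kappa_j\CK(\CM)$ is within $\epsilon$ of $\kappa\CK(\CM)$, and each element of $\kappa\CK$ is within $\epsilon$ of $\kappa_j\CK$. Intersecting the projections with $e_1$, we deduce the conclusions of Steps 1 and 2 for $(y_k)$ from those for $(y_k^{(j)})$, with $3\epsilon$ in place of $\epsilon$.

\emph{Step 4: no other function has the property in (ii).} Suppose that $f$ has it, and let $\epsilon>0$. Take the corresponding $\delta$, and let $e$ be given by (i). For some large $n$ we have both $g_n$ as in (i) and $q\le e$ as in (ii). If $v$ is a unit vector in $q\mathcal H$, then $t\mapsto\operatorname{Re}\langle g_n(t)v,v\rangle$ belongs to $\kappa\CK$ and is uniformly within $2\epsilon$ of $f$. Since $\kappa\CK$ is closed, $f\in\kappa\CK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
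The existence of $\mu$ and $\kappa$ is part of Proposition~\ref{prop:kappa}. Theorem~\ref{thm:strassen}(i) at $t=1$ gives $\Lambda(x_n/r_n)\le\kappa$. Now apply Theorem~\ref{thm:strassen}(ii) to $f(t)=\kappa t$. For every $\epsilon>0$, and every projection $e$ of trace close enough to $1$, there are infinitely many $n$ with
\[
\norm{x_ne}\ge\norm{ex_ne}\ge\norm{qx_nq}\ge(\kappa-\epsilon)r_n .
\]
Hence $\Lambda(x_n/r_n)=\kappa$. The same inequalities show that the bilateral upper limit, defined with $ex_ne$ in place of $x_ne$, is also $\kappa$.

Next, take $\lambda^2=2/\sigma^2$ in parts (1) and (2) of Proposition~\ref{prop:kappa}. With $\mathrm e=\exp(1)$ we obtain
\[
\kappa^2\le\sigma^2\ln\Big(\mathrm e-\frac{\norm{y_1y_2-y_2y_1}_2^2}{12\sigma^4}\Big)\le\sigma^2-\frac{\norm{y_1y_2-y_2y_1}_2^2}{12\,\mathrm e\,\sigma^2},
\]
and $12\,\mathrm e<33$. If $\kappa=\sigma$, then $y_1y_2=y_2y_1$ in $\widetilde\CM$. So the resolvents of $y_1$ and $y_2$ commute, and hence so do their spectral projections. By spreadability all the $y_k$ commute. Conversely, if they commute, they form a classical i.i.d.\ sequence. Then $\mu$ is Gaussian with variance $\sigma^2$, and $\kappa=\sigma$.
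\end{proof}

\begin{rem}\label{rem:examples}
Let $(g_k)$ be commuting independent standard Gaussian variables. Let $(s_k)$ be a free family of standard semicircular variables, free from $\{g_k:k\ge1\}''$. For $0\le c\le1$, the sequence
\[
y_k=c\,g_k+\sqrt{1-c^2}\,s_k
\]
is strongly i.i.d.\ with $\sigma=1$. The operator $x_n/\sqrt n$ differs from a Gaussian variable of variance $c^2$ by an operator of norm at most $2$. Thus $|\ln\psi(\lambda)-c^2\lambda^2/2|\le2|\lambda|$, and $\kappa=c$. So every value in $[0,\sigma]$ occurs. In addition, $\norm{y_1y_2-y_2y_1}_2^2=2(1-c^4)$, which lies between $2(1-\kappa^2)$ and $4(1-\kappa^2)$. The commutator estimate in Theorem~\ref{thm:exact} is therefore optimal up to the numerical constant.
\end{rem}

\begin{rem}
In the last assertion of Theorem~\ref{thm:exact}, condition (b) of Definition~\ref{def:strong} cannot be weakened to the independence used in Theorem~\ref{thm:transfer}. Take the direct sum of a sequence of classical random signs and a sequence of free symmetries of trace $0$. It is spreadable, independent and non-commuting, and its first summand forces $\Lambda(x_n/r_n)=1=\sigma$.
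\end{rem}

\end{document}
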